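# The two-thirds law of causal isotonic calibration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal isotonic calibration uses one sample both to group treatment effect predictions into bins and to estimate the effect in each bin. Its excess mean squared error is the sum of a calibration error and a distortion term. We find the exact limits of both terms and show that they stand in the ratio two to one. The calibration function need only have bounded variation, and may be neither monotone nor continuous. Using the sample twice turns out to help: re-estimating the bin effects on a fresh sample of the same size at least triples the calibration error. For monotone calibration functions, isotonic calibration also beats histogram binning with oracle-chosen bins. Finally, where the limiting calibrator has positive slope, ordinary Wald intervals for the bin effects are asymptotically conservative, although they ignore how the bins were selected.

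## 1 Introduction

A predictor of heterogeneous treatment effects is calibrated if, among the people who receive a given prediction, the average effect equals that prediction. Van der Laan, Ulloa-Pérez, Carone and Luedtke (2023) proposed calibrating a predictor by isotonic regression of doubly robust pseudo-outcomes on its predictions. With $\ell$ calibration observations, they bounded the calibration error by $O_P(\ell^{-2/3})$ plus a nuisance remainder. They also split mean squared error (MSE) into calibration error and *distortion*, the heterogeneity that remains among people with equal predictions.

We ask how their calibrator divides its own error between these two terms. A rate cannot answer this, since the isotonic fit and a well-tuned histogram both make each term of order $\ell^{-2/3}$. The question matters because the bins are chosen using the outcomes that are then averaged within them. When subgroups are found from outcomes, the usual advice is to estimate their effects "honestly", on separate data (Athey and Imbens, 2016). One might therefore expect isotonic calibration to pay for its adaptivity in calibration error.

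We show that calibration error makes up exactly two thirds of the leading term of the excess MSE, and we compute this term. The answer reverses the usual advice, since honest re-estimation is at least three times worse. The analysis also gives confidence intervals for the calibration function of the calibrated predictor, a problem raised in the conclusion of van der Laan et al. (2023).

Earlier results on the calibration error of isotonic regression are upper bounds. Besides the bound above, Rossellini et al. (2026) obtain a slower rate for binary outcomes with no regularity assumption. Gupta and Ramdas (2021) and Sun et al. (2023) give bounds for histogram binning. Exact constants for the *total* error of monotone estimators are known for smooth, strictly monotone targets (Groeneboom, 1985; Durot, 2007), and Birgé (1989) compares the Grenander estimator with the best histogram up to a constant factor. Deng et al. (2021) standardize the isotonic fit by its bin size to get pivotal intervals for the regression function at a point. We use their standardization for a different target, the average effect in the selected bin.

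Our proofs use Groeneboom's (1989, 2011) description of the convex minorant of Brownian motion with parabolic drift. Meyer and Woodroofe (2000) and Groeneboom (2011) relate its number of vertices to its squared slope. The Brownian identity behind our ratio is a form of the energy balance in Burgers turbulence (Burgers, 1974; Frachebourg and Martin, 2000), and we prove it directly. To our knowledge, the four theorems below are new.

Section 2 fixes notation, Section 3 describes the procedures, and Section 4 states the results. Proofs are in the Appendix.

## 2 Statistical Setup

### 2.1 Notation and Definitions

A data unit $O=(W,A,Y)\sim P$ consists of covariates, a binary treatment and an outcome. Let $\pi_0(w)=P(A=1\mid W=w)$ and $\mu_0(a,w)=E(Y\mid A=a,W=w)$. We assume that $\tau_0=\mu_0(1,\cdot)-\mu_0(0,\cdot)$ is the conditional average treatment effect. We have a training sample $\mathcal E_m$ and a calibration sample $\mathcal C_\ell$ of $\ell$ independent draws from $P$. We put $n=m+\ell$ and let $\ell\to\infty$, with $m$ depending on $\ell$. The $L^2(P)$ norm is $\|\cdot\|$.

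The predictor $\tau$ to be calibrated is fixed. We assume throughout that $\tau(W)$ has a continuous distribution function $F$, so that the rank $U=F(\tau(W))$ is uniform on $[0,1]$. Let
$$\theta_0(u)=E[\tau_0(W)\mid U=u],$$
and let $\theta^*$ be the $L^2[0,1]$ projection of $\theta_0$ onto the nondecreasing functions. Then $\tau_0^*=\theta^*\circ F\circ\tau$ is the best monotone transformation of $\tau$. The derivative $\dot\theta^*$ exists almost everywhere, and we set
$$\mathcal R=\{u\in(0,1):0<\dot\theta^*(u)<\infty\}.$$

### 2.2 Calibration Error and Excess Distortion

For a predictor $f$, let $\gamma_0(f,w)=E[\tau_0(W)\mid f(W)=f(w)]$, and define
$$\mathrm{CAL}(f)=\|\gamma_0(f,\cdot)-f\|^2,\qquad \mathrm{DIS}(f)=\|\tau_0-\gamma_0(f,\cdot)\|^2 .$$
If $f$ is estimated, it is held fixed in these expectations. The two terms sum to $\mathrm{MSE}(f)=\|\tau_0-f\|^2$. Since $\tau_0^*$ is perfectly calibrated (Section A.1),
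$$\mathrm{MSE}(f)-\mathrm{MSE}(\tau_0^*)=\mathrm{CAL}(f)+\Delta(f),\qquad \Delta(f):=\mathrm{DIS}(f)-\mathrm{DIS}(\tau_0^*).\tag{1}$$
We call $\Delta(f)$ the *excess distortion*.

## 3 Causal Isotonic Calibration and Two Alternatives

Estimates $\pi_m$ and $\mu_m$ computed from $\mathcal E_m$ give the pseudo-outcome
$$\chi_m(o)=\mu_m(1,w)-\mu_m(0,w)+\frac{a-\pi_m(w)}{\pi_m(w)\{1-\pi_m(w)\}}\{y-\mu_m(a,w)\}.$$

**Causal isotonic calibration** returns the isotonic least squares fit $\tau_n^*$ of $\chi_m(O_i)$ on $\tau(W_i)$ over $\mathcal C_\ell$. We take the fit to be right-continuous, to jump only at observed predictions, and to keep its extreme values outside their range. Its level sets are the *bins*. Thus $\tau_n^*(w)$ is the mean pseudo-outcome in the bin of $w$, and $\gamma_0(\tau_n^*,w)$ is the true average effect in that bin.

**Honest re-estimation** keeps these bins but recomputes the means on a further independent sample of size $\ell$. We denote the result by $\tau_n^{\rm hon}$.

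**Histogram binning** averages the pseudo-outcomes of $\mathcal C_\ell$ over intervals of predictions chosen without using $\mathcal C_\ell$. The intervals may have unequal widths and may depend on $\mathcal E_m$ and on $P$ itself. We denote the result by $\tau_n^{\rm hist}$.

In the last two procedures, empty bins receive the value zero. Ties between bins are broken by perturbations of at most $1/\ell$, so that CAL and DIS always refer to the bins.

Finally, let $\ell(w)$ and $\hat\sigma(w)$ be the number and the empirical standard deviation of the pseudo-outcomes in the isotonic bin of $w$. An analyst who treated the bins as fixed would report the Wald interval
$$\mathrm{CI}_q(w)=\big[\tau_n^*(w)\pm q\,\hat\sigma(w)/\sqrt{\ell(w)}\,\big].$$

## 4 Large-Sample Theoretical Properties

**Condition 1** (boundedness and positivity). $Y$ and $\mu_m$ are bounded, and $\pi_0$ and $\pi_m$ are bounded away from 0 and 1, by nonrandom constants that do not depend on $m$.

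**Condition 2** (independence). $\mathcal E_m$ is independent of $\mathcal C_\ell$.

**Condition 3** (bounded variation). $\theta_0$ has bounded variation on $[0,1]$.

**Condition 4** (nuisance estimation). $\|(\pi_m-\pi_0)(\mu_m-\mu_0)\|=o_P(\ell^{-1/3})$. Moreover, $\|\chi_m-\chi_\infty\|=o_P(1)$ for a fixed function $\chi_\infty$ such that $\sigma^2(u):=\mathrm{var}\{\chi_\infty(O)\mid U=u\}>0$ almost everywhere.

Conditions 1–3 are assumed by van der Laan et al. (2023). Condition 4 makes their nuisance remainder negligible and fixes a limiting noise level. In a trial with known $\pi_0$ the remainder is zero, and $\mu_m$ may converge to a wrong limit.

Let $\mathbb B$ be a two-sided standard Brownian motion, and let $Z=\operatorname{argmin}_t\{\mathbb B(t)+t^2\}$. Then $EZ^2\approx0.26356$ (Groeneboom, 2011, Lemma 2.1). Define
$$\kappa=4^{2/3}EZ^2\approx0.6641,\qquad \Lambda=\int_0^1\{\sigma^2(u)\,\dot\theta^*(u)\}^{2/3}\,du<\infty .$$

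**Theorem 1** (Two thirds of the error is miscalibration). *Under Conditions 1–4, in probability,*
$$\ell^{2/3}\,\mathrm{CAL}(\tau_n^*)\to\tfrac23\kappa\Lambda,\qquad \ell^{2/3}\,\Delta(\tau_n^*)\to\tfrac13\kappa\Lambda,\qquad \ell^{2/3}\|\tau_n^*-\tau_0^*\|^2\to\kappa\Lambda .$$
*The same limits hold for the conditional expectations of these quantities given $\mathcal E_m$.*

The rate $\ell^{-2/3}$ is therefore exact if and only if $\mathcal R$ has positive measure. In that case, calibration error accounts for two thirds of the excess MSE in (1), whatever the distribution. Jumps of $\theta^*$, its singular part, and regions pooled because $\tau$ misranks the effects contribute nothing to the limit. Singular parts drop out in a similar way in quantization theory (Graf and Luschgy, 2000).

The following informal calculation shows where the ratio comes from. For vectors $\mu$ and $\varepsilon$, let $y_c$ be the isotonic fit to $c\mu+\varepsilon$, and let $\Pi_c$ denote averaging over its bins. Then
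$$|y_c-c\mu|^2=|\Pi_c\varepsilon|^2+c^2|\mu-\Pi_c\mu|^2,$$
which is calibration error plus distortion. The left side is continuous in $c$, and $\Pi_c$ is piecewise constant. Distortion is therefore half the derivative of the total error with respect to $\log c$. If the total error grows like $c^{2/3}$, distortion must be one third of it.

The proofs use only boundedness and the first two conditional moments of the pseudo-outcome, so they also cover ordinary calibration for a bounded response. For a binary response, $\sigma^2=\theta^*(1-\theta^*)$ almost everywhere on $\mathcal R$, and Jensen's inequality gives $\Lambda\le6^{-2/3}$. The limit of $\ell^{2/3}\mathrm{CAL}$ is then at most $\frac23\kappa\,6^{-2/3}\approx0.134$. Equality holds for a calibrated score with the Beta(2,2) distribution.

We next compare isotonic calibration with the two alternatives.

**Theorem 2** (Honest re-estimation triples the calibration error). *Under Conditions 1–4, $\mathrm{DIS}(\tau_n^{\rm hon})=\mathrm{DIS}(\tau_n^*)$ and*
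$$\ell^{2/3}\,\mathrm{CAL}(\tau_n^{\rm hon})\ge2\kappa\Lambda-o_P(1).$$

Here the honest procedure uses twice as much data. If it must instead split the original sample in half, the factor becomes $3\cdot2^{2/3}\approx4.76$. Intuitively, an interval with an unusually high or low mean violates monotonicity and is merged with a neighbor. Selection thus favors bins whose means are close to the truth.

**Theorem 3** (Isotonic calibration beats oracle histogram binning). *Suppose that Conditions 1–4 hold and that $\theta_0$ is nondecreasing. Suppose also that every histogram bin has probability at least $a_\ell/\ell$, where $a_\ell\to\infty$. Then, for each $\lambda>0$,*
$$\ell^{2/3}E\big[\mathrm{CAL}(\tau_n^{\rm hist})+\lambda\,\Delta(\tau_n^{\rm hist})\mid\mathcal E_m\big]\ge\tfrac32(\lambda/6)^{1/3}\Lambda-o_P(1).$$

Let $\Lambda>0$. With $\lambda=1$, the theorem shows that every such histogram has limiting expected excess MSE at least 24% above that of isotonic calibration. Optimizing over $\lambda$ shows that a histogram with no more distortion than isotonic calibration has calibration constant at least $\Lambda/(2\sqrt\kappa)$. This exceeds $\frac23\kappa\Lambda$ by more than 38%.

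Our last result concerns the Wald interval. Let $\alpha_1,\alpha_2,\ldots$ be the zeros of the Airy function, and put
$$p(s)=2\sum_{j\ge1}e^{2^{1/3}\alpha_js},\qquad \psi(x)=\lim_{\epsilon\downarrow0}\epsilon^{-1}P\{\mathbb B(t)\le\epsilon+2xt+t^2\text{ for all }t\ge0\}.$$
The function $\psi$ is due to Chernoff (1964). Let $(L,\zeta)$ have the density
$$(s,z)\mapsto\tfrac12s^{3/2}p(s)\,e^{-s^3/6}\,e^{-z^2/2}\;\psi\Big(\frac s2+\frac z{2\sqrt s}\Big)\,\psi\Big(\frac s2-\frac z{2\sqrt s}\Big),\qquad s>0,\ z\in\mathbb R.\tag{2}$$

**Theorem 4** (Wald intervals that ignore selection are conservative). *Suppose that Conditions 1–4 hold. Let $\mathcal H\subset\mathcal R$ have positive measure, and let $W$ be a new draw with rank $U$. For every $q>0$, in probability,*
$$P\big\{\gamma_0(\tau_n^*,W)\in\mathrm{CI}_q(W)\ \big|\ U\in\mathcal H,\ \mathcal E_m,\ \mathcal C_\ell\big\}\to P(|\zeta|\le q).$$
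*Moreover, $P(|\zeta|\le q)>2\Phi(q)-1$, where $\Phi$ is the standard normal distribution function.*

Normal critical values are therefore valid on $\mathcal R$ without any correction for selection. The law of $\zeta$ does not depend on $P$, so its quantiles give shorter intervals with asymptotically exact coverage. If $\theta_0$ is nondecreasing with positive derivative almost everywhere, the statement covers the whole population.

## 5 Conclusion

At leading order, causal isotonic calibration divides its excess MSE between miscalibration and distortion in the ratio two to one. Choosing the bins from the outcomes makes their estimated effects more accurate, and fresh data should not be used simply to replace those estimates.

The results have limits. They concern a fixed distribution and a fixed predictor with a continuous score, and we have not quantified the speed of convergence. They do not cover aggregates of cross-fitted predictors. Theorem 4 gives coverage averaged over individuals, which is weaker than simultaneous coverage. It also says nothing about regions where $\theta^*$ is flat, including the case of a constant treatment effect.

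## Appendix A Technical proofs

### A.1 Notation and definitions

Put $h=\ell^{-1/3}$ and $X=\chi_m(O)$, and let $M$ bound $|X|$ and $|\theta_0|$. We write $P_\ell$ for the empirical measure of $\mathcal C_\ell$, $|J|$ for Lebesgue measure, and $\|\cdot\|_k$ for the $L^k$ norm of a random variable. Constants in $\lesssim$ may depend on $P$, on the bounds in Condition 1 and on $k$. The maximal function is $\mathcal Mf(u)=\sup_{J\ni u}|J|^{-1}\int_J|f|$, with $J$ ranging over intervals in $[0,1]$. The Hardy–Littlewood theorem gives $\|\mathcal Mf\|\lesssim\|f\|$.

**Reduction to fixed nuisances.** Let
$$b(u)=E[X\mid U=u,\mathcal E_m]-\theta_0(u),\qquad \delta(u)=E\big[|X-\chi_\infty(O)|\mid U=u,\mathcal E_m\big].$$
Direct calculation gives
$$E[X\mid W,\mathcal E_m]-\tau_0=(\pi_0-\pi_m)\Big\{\frac{(\mu_0-\mu_m)(1,\cdot)}{\pi_m}+\frac{(\mu_0-\mu_m)(0,\cdot)}{1-\pi_m}\Big\}.$$
Hence $\|b\|=o_P(h)$. Also $\|\delta\|=o_P(1)$, and so $E[\chi_\infty(O)\mid U]=\theta_0(U)$.

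Every subsequence has a further subsequence along which $\|b\|^2/h^2+\|\delta\|^2$ is almost surely summable. It suffices to prove the theorems along such a subsequence, conditionally on the training samples. We may thus treat $\chi_m$ as nonrandom and assume
$$\|\mathcal Mb\|=o(h),\qquad \mathcal Mb(u)=o(h)\ \text{ and }\ \mathcal M\delta(u)\to0\ \text{ for almost every }u.\tag{3}$$

**Isotonic regression.** Let $\theta_n$ be the isotonic fit on the rank scale, $I(u)$ the bin containing $u$, and $\gamma_n(u)$ the average of $\theta_0$ over $I(u)$. Put
$$e=\theta_n-\gamma_n,\qquad d=\theta_n-\theta^*,\qquad G(u)=\int_0^u(\theta_0-\theta^*).$$
Then $\mathrm{CAL}(\tau_n^*)=\int e^2$ and $\|\tau_n^*-\tau_0^*\|^2=\int d^2$. We extend $\theta^*$ by $-M$ to the left of $[0,1]$ and by $M$ to the right. Level sets are always taken within $[0,1]$.

The convex minorant characterization of isotonic regression (Robertson et al., 1988) gives two facts.

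- **(F1)** For each $a$, both $|\{\theta_n<a\}|$ and $v_n(a):=|\{\theta_n\le a\}|$ minimize $t\mapsto P_\ell[(X-a)1(U<t)]$. For $a=\theta_n(u)$, these are the endpoints of $I(u)$.
- **(F2)** $G\ge0$, $G(0)=G(1)=0$, and $\theta^*$ is constant on each component of $\{G>0\}$. In particular, $G$ vanishes at $v(a):=|\{\theta^*\le a\}|$.

By (F2), $\int(\theta_0-\theta^*)1(\theta^*>a)=0$ for all $a$, so $\tau_0^*$ is perfectly calibrated.

The functions $\theta_0$ and $\theta^*$ are differentiable almost everywhere, and their derivatives agree almost everywhere on $\{\theta_0=\theta^*\}$. By (F2), each point of $\mathcal R$ minimizes $G$. Therefore
$$\theta_0(u)=\theta^*(u),\quad\dot\theta_0(u)=\dot\theta^*(u),\quad G(u+x)=o(x^2)\ \text{ as }x\to0,\qquad\text{for almost every }u\in\mathcal R.\tag{4}$$

**Local noise.** For an interval $J\subset[0,1]$ and $r>0$, define
$$\omega(J)=\sup_{J'\subset J}\big\{|(P_\ell-P)[X1_{J'}(U)]|+M|(P_\ell-P)1_{J'}(U)|\big\},$$
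$$\xi(u,r)=\sup_{J\ni u}\frac{\omega(J)}{r^{1/4}(|J|\vee r)^{3/4}},\qquad Q(u,r)=\sup_{J\ni u}\frac{\omega(J)+\int_J|b|}{|J|\vee r},$$
where all suprema are over intervals. Then
$$Q(u,r)\le\xi(u,r)+\mathcal Mb(u),\qquad Q(u',r)\le(1+|u-u'|/r)\,Q(u,r).\tag{5}$$
The second inequality follows by extending $J$ to reach $u$.

For random functions on a bounded interval, *convergence in measure* refers to the product of probability and Lebesgue measure. We call $f_\ell\ge0$ *uniformly integrable* if $\lim_{K\to\infty}\limsup_\ell E\int(f_\ell-K)_+=0$.

**Brownian facts.** Let $V(a)$ be the largest minimizer of $\mathbb B(t)+t^2-2at$. We use the following results of Groeneboom (2011, Theorems 2.1, 2.2 and 2.4, Lemmas 2.3 and 2.4, Remarks 2.7 and 2.8). Our $\psi$ is his $u_2$.

- **(G1)** $V$ is a nondecreasing pure-jump process. The process $V(a)-a$ is stationary with the law of $Z$, which has all moments. The slope at 0 of the convex minorant of $\mathbb B(t)+t^2$ has the law of $2Z$.
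- **(G2)** Record a jump of $V$ at $a$, from $a+x$ to $a+y$, as a point $(a,x,y)$. These points have mean measure $(y-x)\,p(y-x)\,g(-x)\,g(y)\,da\,dx\,dy$ on $\{y>x\}$, where $g(x)=e^{-2x^3/3}\psi(x)$.
- **(G3)** The expected number of jumps in a unit interval is $8EZ^2$.

### A.2 Technical lemmas

**Lemma 5.** *Almost surely, there is exactly one triple $(S,T,D)$ with $S\le0\le T$ such that $S$ and $T$ both minimize $\mathbb B(t)+t^2-Dt$. It satisfies $S<0<T$. With $L=T-S$ and $N=D-(S+T)$,*
$$ED^2=4EZ^2,\qquad EN^2=\tfrac83EZ^2,\qquad E(1/L)=8EZ^2.$$
*With $\zeta=\sqrt L\,N$, the pair $(L,\zeta)$ has density (2), and $P(|\zeta|\le q)>2\Phi(q)-1$ for all $q>0$.*

*Proof. Step 1: existence and uniqueness.* A jump $(a,x,y)$ straddles 0 exactly when $-y<a<-x$. By (G2), the expected number of such jumps equals the expected sum of jump sizes over a unit interval. By (G1), this is $E[V(1)-V(0)]=1$. At most one jump straddles 0, so almost surely 0 is interior to a linear segment of the convex minorant.

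This determines $D$. It determines $S$ and $T$ provided that no line supports the path at three points. This is known (see Deng et al., 2021, Lemma 1, for the line at 0), and we include a short proof.

Fix disjoint compact intervals $J_1<J_2<J_3$ with rational endpoints, and let $m_j(a)=\min_{J_j}\{\mathbb B(t)+t^2-at\}$. The function $m_1-m_3$ is strictly increasing and has a single zero $a^*$. A supporting line that touches the path in all three intervals forces $m_2(a^*)=m_1(a^*)$.

Take a smooth $\varphi$ with compactly supported derivative and $\varphi(0)=0$ that is constant on $J_1\cup J_3$ and larger by one on $J_2$. Write $\mathbb B=\mathbb B^\circ+\eta\varphi$, with $\eta$ normal and independent of $\mathbb B^\circ$. Given $\mathbb B^\circ$, the zero $a^*$ does not depend on $\eta$, and $m_2(a^*)=m_1(a^*)$ for only one value of $\eta$. The event is therefore null.

*Step 2: the joint law.* For the straddling jump, $S=a+x$, $T=a+y$ and $D=2a$. Thus $L=y-x$ and $N=-(x+y)$. By (G2), $(L,N)$ has density
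$$(s,t)\mapsto\tfrac12s^2p(s)\,g\big(\tfrac{s+t}2\big)\,g\big(\tfrac{s-t}2\big),$$
and, given $(L,N)$, the sum $S+T$ is uniform on $(-L,L)$. In particular,
$$E[N(S+T)]=0.\tag{6}$$
Since $\frac23\{(\frac{s+t}2)^3+(\frac{s-t}2)^3\}=s^3/6+st^2/2$, the substitution $z=\sqrt s\,t$ gives (2). Dividing the density by $s$ recovers the jump intensity, so $E(1/L)=8EZ^2$ by (G3). Also $ED^2=4EZ^2$ by (G1).

If $T>2x$, then $D\ge2x$ or $V(x)>2x$. Hence $T$ has all moments, and so does $S$ by symmetry.

*Step 3: the two-thirds identity.* For $c\ge1$, let $(S_c,T_c,D_c)$ be the corresponding triple for $\mathbb B(t)+ct^2$. By Brownian scaling, it has the law of $(c^{-2/3}S,c^{-2/3}T,c^{1/3}D)$. Define the chord slope
$$k_c(s,t)=\frac{\mathbb B(t)-\mathbb B(s)}{t-s}+c(s+t).$$
The path lies above its supporting line, so $k_c(s,T_c)\le D_c\le k_c(S_c,t)$ whenever $s<0<t$. Applying this at $c$ and at 1, to the pairs $(S,T_c)$ and $(S_c,T)$, gives
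$$S+T_c\le\frac{D_c-D}{c-1}\le S_c+T.$$

Let $c\downarrow1$ along a sequence. Since $\mathbb B(t)=o(t^2)$, the triples stay bounded almost surely. By Step 1, their only limit point is $(S,T,D)$. All the variables involved are bounded in $L^4$, so
$$\tfrac23ED^2=\lim_{c\downarrow1}\frac{ED_c^2-ED^2}{c-1}=2E[D(S+T)].$$
With (6), this gives $E(S+T)^2=\frac13ED^2$ and $EN^2=\frac23ED^2$.

*Step 4: comparison with the normal law.* Prékopa's (1973) theorem says that marginals of log-concave functions are log-concave. Hence the probability that $\mathbb B(t)\le\epsilon+2xt+t^2$ at finitely many given $t$ is log-concave in $x$. Log-concavity is preserved under pointwise limits, so $\psi$ is log-concave.

By (2), the conditional density of $\zeta$ given $L=s$ is proportional to $e^{-z^2/2}w_s(z)$, where $w_s$ is even and log-concave. Thus $w_s$ is nonincreasing in $|z|$. It follows that $P(|\zeta|\le q\mid L=s)\ge2\Phi(q)-1$, with equality only if $w_s$ is almost everywhere constant. If that were so for almost every $s$, we would have $EN^2=E(1/L)$, contrary to Steps 2 and 3. ∎

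**Lemma 6.** *Let $u\in[0,1]$ and $r>0$.*

*(a) If $r\ge1/\ell$, then $\|\xi(u,r)\|_k\lesssim(\ell r)^{-1/2}$ for every $k<\infty$.*

*(b) $\theta^*(u-r)-Q(u,r)\le\theta_n(u)\le\theta^*(u+r)+Q(u,r)$.*

*(c) If an interval $J\ni u$ is a union of bins and $|J|\ge r$, then $|\int_Je|\le4|J|\,Q(u,r)$.*

*Proof.* (a) For fixed $J$, the functions defining $\omega(J)$ form VC classes with envelope $M1_J$. Theorem 2.14.1 of van der Vaart and Wellner (1996) gives $\|\omega(J)\|_k\lesssim\ell^{-1/2}\|(P_\ell1_J)^{1/2}\|_k$. By binomial moment bounds, this is $\lesssim(x/\ell)^{1/2}$ whenever $x\ge|J|\vee\ell^{-1}$. With $J_j=[u-2^jr,u+2^jr]\cap[0,1]$, we obtain
$$\|\xi(u,r)\|_k\lesssim\sum_{j\ge0}\frac{\|\omega(J_j)\|_k}{2^{3j/4}r}\lesssim(\ell r)^{-1/2}.$$

(b) The upper bound is trivial if $u+r>1$. Otherwise, let $a=\theta_n(u)$, let $s$ be the left endpoint of $I(u)$, and let $t$ be the first zero of $G$ in $[u+r,1]$. By (F1),
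$$0\le P_\ell[(X-a)1(s\le U<t)]\le\int_s^t(\theta_0-a)+(t-s)\,Q(u,r).$$
By (F2), $\int_s^t\theta_0=\int_s^t\theta^*-G(s)\le(t-s)\,\theta^*(u+r)$. This proves the upper bound. For the lower bound, use the right endpoint of $I(u)$ and the last zero of $G$ in $[0,u-r]$.

(c) Residuals sum to zero on each bin, so
$$\int_Je=(P_\ell-P)\big[\{X-\theta_n(U)\}1_J(U)\big]+\int_Jb .$$
Write $\theta_n=-M+\int_{-M}^M1(\theta_n>a)\,da$. Each set $\{\theta_n>a\}$ is an interval, so the first term is at most $4\omega(J)$ in absolute value. ∎

**Lemma 7.** *Both $d^2/h^2$ and $e^2/h^2$ are uniformly integrable.*

*Proof.* Let $H(u)=1+\sup_{r>0}\{\theta^*(u+r)-\theta^*(u-r)\}/r$. The weak-type maximal inequality for the finite measure $d\theta^*$ gives $|\{H>x\}|\lesssim1/x$. Hence $\int H^{5/6}<\infty$.

Apply Lemma 6(a), Lemma 6(b) and (5) with $r=hH(u)^{-2/3}$. This gives
$$\big\|(|d(u)|-\mathcal Mb(u))_+\big\|_{5/2}\lesssim hH(u)^{1/3}.$$
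If $r<1/\ell$, the bound holds trivially, since then $hH(u)^{1/3}>1$. So $|d|/h$ is at most the sum of a function bounded in $L^{5/2}$ and the function $\mathcal Mb/h$, which tends to zero in $L^2$. This proves the first claim.

Averaging over consecutive intervals does not increase total variation. Hence $e$ is a step function with $|e|\le2M$ and total variation at most $2M+\mathrm{TV}(\theta_0)$. Let $C(x)$ be the total number of components of $\{e>x\}$ and $\{e<-x\}$. Each component begins at 0 or at a jump across the relevant level, so $\int_0^\infty C(x)\,dx\lesssim1$.

For $0<x\le2M$, put $r(x)=h^{5/2}x^{-3/2}$. This is at least $1/\ell$ for large $\ell$, and $\ell\,r(x)\,x^2=(x/h)^{1/2}$. Components shorter than $r(x)$ have total length at most $C(x)r(x)$. By Lemma 6(c), every point $u$ of any other component satisfies $4Q(u,r(x))>x$. Using (5) and Lemma 6(a) with $k=12$,
$$E\,|\{|e|>x\}|\lesssim r(x)\,EC(x)+(h/x)^3+|\{\mathcal Mb>x/8\}|.$$
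Multiply by $2x$ and integrate over $x>Kh$. Since $x\,r(x)\le h^2K^{-1/2}$ on this range,
$$E\int(e^2-K^2h^2)_+\lesssim h^2K^{-1/2}+h^2K^{-1}+\|\mathcal Mb\|^2 .$$
The second claim follows from (3). ∎

For $u\in\mathcal R$, define the local scales
$$\rho(u)=\{2\sigma(u)/\dot\theta^*(u)\}^{2/3},\qquad \nu(u)=\{\sigma^2(u)\dot\theta^*(u)/2\}^{1/3}.$$
They satisfy $\nu=\rho\dot\theta^*/2=\sigma/\sqrt\rho$ and
$$4EZ^2\int_{\mathcal R}\nu^2=\kappa\Lambda.\tag{7}$$

**Lemma 8.** *(a) For almost every $u\in\mathcal R$,*
$$h^{-1}\big(|I(u)|,\,d(u),\,e(u)\big)\ \rightsquigarrow\ \big(\rho(u)L,\ \nu(u)D,\ \nu(u)N\big).$$
*At two distinct such points the convergence is joint, with independent limits.*

*(b) Outside $\mathcal R$, both $d/h$ and $e/h$ tend to zero in measure.*

*Proof.* (a) Let $u$ satisfy (3) and (4) and be a Lebesgue point of $\sigma^2$ with $\sigma(u)>0$. Put $\iota_t=1(U<u+ht)-1(U<u)$, and define
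$$\mathbb F_\ell(t)=h^{-1}P_\ell\,\iota_t,\qquad \mathbb Y_\ell(t)=h^{-2}P_\ell[\{X-\theta_0(u)\}\iota_t],\qquad \mathbb V_\ell(t)=h^{-1}P_\ell[\{X-\theta_0(u)\}^2\iota_t].$$
By (3), Chebyshev's inequality and monotonicity in $t$, we have $\mathbb F_\ell(t)\to t$ and $\mathbb V_\ell(t)\to\sigma^2(u)t$ in probability, uniformly on compact sets.

By (3) and (4), $E\mathbb Y_\ell(t)\to\dot\theta^*(u)t^2/2$ uniformly on compact sets. The covariances of $\mathbb Y_\ell$ converge, uniformly on compact sets, to those of $\sigma(u)\mathbb B$. Its summands are bounded by $2Mh$ and indexed by a VC class. The central limit theorem for classes changing with the sample size (van der Vaart and Wellner, 1996, Theorem 2.11.22) gives
$$\mathbb Y_\ell(t)\rightsquigarrow\mathbb Y(t):=\sigma(u)\mathbb B(t)+\dot\theta^*(u)t^2/2,$$
uniformly on compact sets. At two distinct points the windows are eventually disjoint. The joint Gaussian limit then has uncorrelated, hence independent, components.

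Let $u+hS_\ell$ and $u+hT_\ell$ be the endpoints of $I(u)$, and let $D_\ell=d(u)/h$. Lemma 6 with $r=h$ shows that $D_\ell$ is tight. If $T_\ell>3K$, then $\theta_n(u+3Kh)=\theta_n(u)$. Lemma 6(b) at these two points with $r=Kh$, together with (5), then gives
$$\theta^*(u+2Kh)-\theta^*(u+Kh)\le5\,Q(u,Kh).$$
The left side is $Kh\{\dot\theta^*(u)+o(1)\}$. The right side has expectation $\lesssim hK^{-1/2}+o(h)$. So $T_\ell$ is tight, and likewise $S_\ell$.

By (F1), $S_\ell$ and $T_\ell$ minimize $\mathbb Y_\ell-D_\ell\mathbb F_\ell$. In any joint subsequential limit, the limiting endpoints therefore minimize $\mathbb Y(t)-D_\infty t$, where $D_\infty$ is the limit of $D_\ell$. Lemma 5 and Brownian scaling identify the limiting triple as $(\rho S,\rho T,\nu D)$, a function of $\mathbb Y$. Finally,
$$\gamma_n(u)-\theta_0(u)=h\,\dot\theta^*(u)(S_\ell+T_\ell)/2+o_P(h),$$
so $e(u)/h\rightsquigarrow\nu(D-S-T)=\nu N$.

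(b) Let $u$ satisfy (3), with $\dot\theta^*(u)=0$ and $\theta_0$ differentiable at $u$. Lemma 6 with $r=Kh$ gives $\limsup E|d(u)|/h\lesssim K^{-1/2}$ for each $K$. Hence $d(u)=o_P(h)$.

On the event $|I(u)|\ge Kh$, Lemma 6(c) gives $|e(u)|\le4Q(u,Kh)$, which has expectation $\lesssim hK^{-1/2}+o(h)$. On the event $|I(u)|<Kh$, write
$$e(u)=d(u)+\{\theta^*(u)-\theta_0(u)\}+\{\theta_0(u)-\gamma_n(u)\}.$$
For almost every $u$ with $\theta_0(u)=\theta^*(u)$, we have $\dot\theta_0(u)=0$, so $e(u)=o_P(h)$ on this event. Where $\theta_0(u)\ne\theta^*(u)$, the event forces $|e(u)|\ge|\theta^*(u)-\theta_0(u)|-o_P(1)$. Since $E\int e^2\to0$ by Lemma 7, this part of the event has vanishing product measure. Letting $K\to\infty$ completes the proof. ∎

The last lemma shows that violations of monotonicity add nothing to the excess MSE at leading order.

**Lemma 9.** $E\big|\mathrm{MSE}(\tau_n^*)-\mathrm{MSE}(\tau_0^*)-\int d^2\big|=o(h^2)$.

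*Proof.* The quantity inside the absolute value equals $-2\int d\,(\theta_0-\theta^*)$. Since $d=\int_{-M}^M\{1(\theta_n>a)-1(\theta^*>a)\}\,da$, (F2) shows that it equals $2\int_{-M}^MG(v_n(a))\,da\ge0$.

Let $J_a$ be the closed interval between $v(a)$ and $v_n(a)$. By Fubini's theorem, for $f\ge0$,
$$\int_{-M}^M\int_{J_a}f\,du\,da=\int f\,|d|.\tag{8}$$
In particular, $E\int|J_a|\,da\lesssim h$ by Lemma 7. The oriented integral $\int_{v(a)}^{v_n(a)}(\theta^*-a)$ is nonnegative, and $G(v(a))=0$. Together with (F1), this gives
$$G(v_n(a))\le\int_{v(a)}^{v_n(a)}(\theta_0-a)\le\omega(J_a)+\int_{J_a}|b| .$$
By (8), the last term integrates to at most $\|b\|\,\|d\|$, which has expectation $o(h^2)$. It remains to show that $E\int\Gamma(a)\,da\to0$, where
$$\Gamma(a)=h^{-2}\min\{G(v_n(a)),\ \omega(J_a)\}.$$

The point $v(a)$ is nonrandom, and
$$\Gamma(a)\le\frac{\xi(v(a),h)}{h}\Big(1+\frac{|J_a|}h\Big)^{3/4}.$$
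By Lemma 6(a) and Hölder's inequality with exponents $10$ and $10/9$, $E\int\Gamma^{6/5}$ is bounded. It therefore suffices to prove that $\Gamma\to0$ in measure. The monotone function $v$ has a finite derivative almost everywhere, which leaves two cases.

*Levels with $\dot v(a)>0$.* Here $\theta^*$ has derivative $1/\dot v(a)$ at $v(a)$, so $v(a)\in\mathcal R$. A monotone function has zero derivative at almost every point that it maps into a given null set. Hence (4) holds at $u=v(a)$ for almost every such $a$. Since $E\int|J_a|/h\,da$ is bounded, $G(v_n(a))/h^2\to0$ in measure on these levels.

*Levels with $\dot v(a)=0$.* Fix $\epsilon,K>0$. Outside a set of such levels whose measure tends to zero, $v(a+Kh)-v(a-Kh)\le\epsilon h$. For these levels, $|J_a|>2\epsilon h$ implies that $|d|\ge Kh$ on a part of $J_a$ of length at least $\epsilon h$. By (8) with $f=1(|d|\ge Kh)$, the levels where this happens have expected measure at most
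$$\frac1{\epsilon h}\cdot\frac{E\int d^2}{Kh}\lesssim\frac1{\epsilon K}.$$
As $K$ is arbitrary, $|J_a|/h\to0$ in measure. When $|J_a|\le\epsilon h$, we have $\Gamma(a)\le\epsilon\,\xi(v(a),\epsilon h)/h$, which has expectation $\lesssim\sqrt\epsilon$. So $\Gamma\to0$ in measure on these levels too. ∎

### A.3 Proofs of theorems

We use the following *averaging principle*. Let $f_\ell$ be uniformly bounded random functions on a set $\mathcal H$. Suppose that, for almost every pair $(u,u')$, the pair $(f_\ell(u),f_\ell(u'))$ converges in law to a pair of independent variables with the laws of $f(u)$ and $f(u')$. Then $\int_{\mathcal H}f_\ell\to\int_{\mathcal H}Ef(u)\,du$ in $L^2$. Indeed, the first two moments of the integral converge by Fubini's theorem and bounded convergence.

**Proof of Theorem 1.** By Lemma 8 and the averaging principle, for each $K$,
$$\int(e^2/h^2)\wedge K\to\int_{\mathcal R}E\big[\nu(u)^2N^2\wedge K\big]\,du\qquad\text{in }L^1.$$
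Lemma 7 allows us to let $K\to\infty$. By Lemma 5 and (7),
$$h^{-2}\int e^2\to EN^2\int_{\mathcal R}\nu^2=\tfrac23\kappa\Lambda\qquad\text{in }L^1.$$
In the same way, $h^{-2}\int d^2\to\kappa\Lambda$ in $L^1$. Lemma 9 and (1) then give $h^{-2}\Delta(\tau_n^*)\to\frac13\kappa\Lambda$ in $L^1$. These limits are conditional on the training samples, so the reduction in Section A.1 gives both forms of the theorem. ∎

**Proof of Theorem 2.** The two predictors have the same level sets, and hence the same distortion. Let $\tilde e(u)$ be the honest estimate in the bin of $u$ minus $\gamma_n(u)$.

For almost every $u\in\mathcal R$, the local processes of the fresh sample converge as in the proof of Lemma 8, with an independent Brownian motion $\mathbb B'$. After subtracting $\theta_0(u)$ and dividing by $h$, the honest mean is the ratio of the increments of the fresh $\mathbb Y_\ell$ and $\mathbb F_\ell$ over $[S_\ell,T_\ell]$. Therefore
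$$\frac{\tilde e(u)}h\rightsquigarrow\sigma(u)\,\frac{\mathbb B'(\rho T)-\mathbb B'(\rho S)}{\rho L},$$
with independent limits at distinct points. By Lemma 5, this limit has second moment $\nu^2E(1/L)=8\nu^2EZ^2$.

For each $K$, we have $h^{-2}\mathrm{CAL}(\tau_n^{\rm hon})\ge\int_{\mathcal R}(\tilde e^2/h^2)\wedge K$. By the averaging principle, the right side converges in probability to a constant. By (7), this constant increases to $2\kappa\Lambda$ as $K\to\infty$. ∎

**Proof of Theorem 3.** Let $J(u)$ be the histogram bin containing $u$, on the rank scale. Put $\sigma_m^2(u)=\mathrm{var}(X\mid U=u)$, which tends to $\sigma^2(u)$ almost everywhere by (3).

If a bin $J$ holds $n_J$ observations, the Cauchy–Schwarz inequality gives
$$E[1(n_J>0)/n_J]\ge\frac{P(n_J>0)^2}{\ell|J|}\ge\frac{(1-e^{-a_\ell})^2}{\ell|J|}.$$
Given $n_J>0$, the expected squared error of the bin mean is at least its variance, $\mathrm{var}(X\mid U\in J)/n_J$. Also $\mathrm{var}(X\mid U\in J)\ge|J|^{-1}\int_J\sigma_m^2$. Since $\theta_0=\theta^*$ almost everywhere, the excess distortion is $\int\mathrm{var}\{\theta_0(U)\mid U\in J(u)\}\,du$. Up to an $O(1/\ell)$ term from tie-breaking, it follows that
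$$E[\mathrm{CAL}+\lambda\Delta]\ge\{1-o(1)\}\int\Big[\frac{\sigma_m^2(u)}{\ell|J(u)|}+\lambda\,\mathrm{var}\{\theta_0(U)\mid U\in J(u)\}\Big]du .$$

Fix $u\in\mathcal R$ satisfying (3) and (4). For intervals $J\ni u$, differentiability gives
$$\mathrm{var}\{\theta_0(U)\mid U\in J\}=\{1+o(1)\}\,\dot\theta^*(u)^2|J|^2/12\qquad\text{as }|J|\to0.$$
Over closed intervals $J\ni u$ with length bounded below, this variance is positive and continuous in the endpoints, so it is bounded away from zero. The lower limit of $h^{-2}$ times the integrand is therefore at least
$$\min_{x>0}\Big\{\frac{\sigma^2(u)}x+\frac{\lambda\,\dot\theta^*(u)^2x^2}{12}\Big\}=\tfrac32(\lambda/6)^{1/3}\{\sigma^2(u)\dot\theta^*(u)\}^{2/3}$$
for almost every $u\in\mathcal R$. Fatou's lemma completes the proof. ∎

**Proof of Theorem 4.** Let $u$ be as in Lemma 8(a), and write $\ell_u$ and $\hat\sigma_u$ for the count and the standard deviation in $I(u)$. Since $\ell h^3=1$,
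$$h^2\ell_u=\mathbb F_\ell(T_\ell)-\mathbb F_\ell(S_\ell)\rightsquigarrow\rho L>0,\qquad \hat\sigma_u^2=\frac{\mathbb V_\ell(T_\ell)-\mathbb V_\ell(S_\ell)}{\mathbb F_\ell(T_\ell)-\mathbb F_\ell(S_\ell)}-d(u)^2\to\sigma^2(u),$$
the latter in probability. Because $\nu\sqrt\rho=\sigma$, it follows that
$$\frac{\sqrt{\ell_u}\;e(u)}{\hat\sigma_u}\rightsquigarrow\sqrt L\,N=\zeta,$$
with independent limits at distinct points.

The coverage probability in the theorem equals $|\mathcal H|^{-1}\int_{\mathcal H}1\{\sqrt{\ell_u}\,|e(u)|\le q\hat\sigma_u\}\,du$. Since $\zeta$ has a density, the averaging principle shows that it converges to $P(|\zeta|\le q)$. The strict inequality is part of Lemma 5. ∎
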